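# Optimal Convergence Rates of Finite State Controllers for Bayesian Risk Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many beliefs are needed to solve an infinite-horizon Bayesian risk Markov decision process (BR-MDP) to accuracy $\epsilon$. Lin and Zhou (2025) state a convergence theorem for finite parameter spaces, without a rate. We show that their bounds need correction, and we construct finite state controllers with valid two-sided bounds and optimal worst-case size. For a $d$-dimensional exponential family with an arbitrary prior, $\Theta(\epsilon^{-d/p})$ nodes per state are necessary and sufficient, where $p\in[1,2]$ is the order of the risk measure. Conditional value-at-risk has order one and entropic risk has order two. If the noise takes $m$ values, the optimal size is $\Theta(\log^m(1/\epsilon))$. One algorithm attains these rates without knowing $p$.

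## 1 Introduction

The parameters of a Markov decision process (MDP) are usually estimated from data, and a good policy must allow for the estimation error. The BR-MDP of Lin, Ren, and Zhou (2022) does so by applying a risk measure to the posterior distribution at every stage. The posterior becomes part of the state, so the problem has to be approximated.

For a finite parameter space, Lin and Zhou (2025) interpolate on a growing set of posteriors and return a finite state controller. Their main theorem states that this procedure reaches any prescribed accuracy. It gives no bound on the number of posteriors, and they leave the iteration complexity open. Their argument also uses concavity of the value function in the belief, which fails for conditional value-at-risk (CVaR).

We measure a controller by its *width*, the largest number of nodes attached to one physical state. For the controller of Lin and Zhou, this is the size of the posterior set. We obtain the following worst-case widths for a fixed discount factor.

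| Model | Risk measure | Optimal width |
|---|---|---|
| $K$ parameter values, arbitrary noise | CVaR | $\Theta(\epsilon^{-(K-1)})$ |
| $d$-dimensional exponential family, arbitrary prior | coherent, not the expectation | $\Theta(\epsilon^{-d})$ |
| the same | of order $p$ | $\Theta(\epsilon^{-d/p})$ |
| $m\ge2$ noise values, arbitrary prior | any | $\Theta(\log^m(1/\epsilon))$ |

The risk measures are those of Section 2.3. The lower bounds exclude the essential supremum, which depends only on the support of the posterior.

Our contributions are three-fold. First, we prove a corrected convergence theorem with an explicit rate, uniformly over all beliefs. Second, we remove the finiteness of the parameter space and give an algorithm that adapts to the smoothness of the risk measure. Third, we prove matching lower bounds for all finite state controllers. Section 2 gives the background, Section 3 the algorithms and theorems, and Section 4 some examples. Section 5 concludes. Proofs are in the appendix.

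## 2 Background

### 2.1 Related Literature

The closest works are Lin and Zhou (2025) and Ma, Chen, and Xu (2024). The latter treat composite Bayesian risk measures, discretize the hyper-parameters of the posterior, and prove local Lipschitz continuity of the value in those parameters. For partially observable MDPs (POMDPs) with nested risk, Ahmadi et al. (2019) synthesize finite state controllers, and Pariente and Indelman (2026) analyze online planning by sampling. We know of no earlier matching bounds on controller size for BR-MDPs.

For risk-neutral POMDPs, point-based value iteration has error at most linear in the mesh (Pineau, Gordon, and Thrun 2003). Our second algorithm is of this type. It skips unnecessary beliefs, as in Spaan and Vlassis (2005), and relaxes its tolerance with depth, as in Smith and Simmons (2005). Kutay, Eryilmaz, and Shroff (2026) derive memory lower bounds from beliefs that require different actions. Our lower bounds use the same counting principle.

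The exponent $d/2$ is classical for convex approximation (Dudley 1974) and appears in max-plus methods (Gaubert, McEneaney, and Qu 2011). Our packing argument adapts Dudley's idea of separating points and gradients together. What is new here is the regularity of nested Bayesian risk values, and the proof that the exponent changes with the risk measure. The distinction between first- and second-order risk aversion is due to Segal and Spivak (1990). One hard instance combines it with the scoring rules of Savage (1971). Likelihood-ratio coordinates and count statistics are standard tools in filtering and Bayesian control.

### 2.2 Preliminary: Bayesian Risk MDPs

The state space $\mathcal S$ and action space $\mathcal A$ are finite. After action $a$ in state $s$, the agent observes noise $\xi\in\Xi$ with density $f(\cdot;\theta)$, pays $C(s,a,\xi)\in[0,1]$, and moves to $g(s,a,\xi)$. The parameter $\theta\in\Theta$ has prior $\mu_0$. All model functions are measurable.

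A belief $\mu$ is updated to $\mu^\xi(d\theta)\propto f(\xi;\theta)\mu(d\theta)$. If the normalizer is zero, we put $\mu^\xi=\mu$. The discount factor is $\gamma\in(0,1)$, and we write $\Gamma=1/(1-\gamma)$. Throughout, $0<\epsilon\le1$.

### 2.3 Preliminary: Risk Measure

As in Lin and Zhou (2025), the risk measure has the form
$$\rho_\mu(Z)=\inf_{\phi\in\Phi}\mathbb E_\mu[\Psi(Z,\phi)]$$
and is convex, monotone, and translation invariant on bounded random variables. We normalize $\rho(0)=0$ and omit $\mu$ when it is clear. We repeatedly use two consequences.

- **(R1)** $\rho(Z)-\rho(Z')\le\operatorname{ess\,sup}(Z-Z')$.
- **(R2)** $\rho(Z)$ is a concave function of the law of $Z$, and $\rho(Z)\ge\mathbb EZ$.

For (R2), an infimum of linear functions is concave, and $\Psi(z,\phi)\ge\rho(z)=z$ for constants $z$.

Let $\Pi(h)$ be the risk of a fair gamble with outcomes $\pm h$. This function is even and convex, so it is nondecreasing for $h\ge0$.

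**Definition 2.1 (Order).** Let $p\in[1,2]$. The measure $\rho$ is *$p$-smooth* with constant $M$ if
$$\rho(X+D)\le\rho(X)+M\|D\|_\infty^p$$
whenever $X$ and $X+D$ take values in $[0,\Gamma]$ and $\mathbb E[D\mid X]=0$. It has *order $p$* if, in addition, $h^2+\Pi(h)\ge ch^p$ on $[0,1]$ for some $c>0$.

By (R1), every $\rho$ is $1$-smooth with $M=1$.

**Lemma 2.2.**

1. Every coherent $\rho$ in this class, other than the expectation, has order one.
2. Let $\Psi(z,\phi)=\phi+\ell(z-\phi)$, where $\ell$ is convex, nondecreasing, and differentiable, with $\ell(0)=0$ and $\ell'(0)=1$. If $p>1$ and $\ell'$ is $(p-1)$-Hölder on $[-\Gamma,\Gamma]$, then $\rho$ is $p$-smooth.

## 3 Algorithm and Analysis

### 3.1 Bellman Equation and Finite State Controllers

The optimal value is the unique bounded solution of
$$V^*(s,\mu)=\min_aQ^*(s,\mu,a),\qquad Q^*(s,\mu,a)=\rho_\mu\mathbb E_\theta\big[C(s,a,\xi)+\gamma V^*(g(s,a,\xi),\mu^\xi)\big].$$

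A *controller* has finitely many nodes. Node $n$ is attached to a state $s_n$ and plays an action $a_n$. After observing $\xi$, it moves to a node $\sigma(n,\xi)$ attached to $g(s_n,a_n,\xi)$. Its value under the true posterior solves
$$J(n,\mu)=\rho_\mu\mathbb E_\theta\big[C(s_n,a_n,\xi)+\gamma J(\sigma(n,\xi),\mu^\xi)\big].$$
By (R1), both equations are $\gamma$-contractions, and their solutions lie in $[0,\Gamma]$.

Our algorithms use deterministic successors. Our lower bounds also allow random successors, averaged inside $\mathbb E_\theta$ as in Lin and Zhou (2025).

The *loss* $\Delta(n,\mu)=J(n,\mu)-V^*(s_n,\mu)$ satisfies, by (R1),
$$\Delta(n,\mu)\ge Q^*(s_n,\mu,a_n)-V^*(s_n,\mu)+\gamma\inf_\theta\mathbb E_\theta\Delta(\sigma(n,\xi),\mu^\xi).\tag{1}$$
Taking infima gives $\Delta\ge0$.

We first explain why new certificates are needed.

**Proposition 3.1.** There is a BR-MDP with two parameter values, two noise values, and $\rho=\operatorname{CVaR}_{1/2}$ whose optimal value is not concave in the belief. On this instance, the algorithm of Lin and Zhou (2025) stops after one iteration. Both of its reported bounds exceed $V^*$ at the initial state and prior by $9\gamma^2/640$.

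Thus their lower-bound theorem fails as stated, and so does their convergence theorem with the stated stopping rule.

### 3.2 Uniform Approximation for Finite Parameter Spaces

Let $|\Theta|=K$. Suppose that, for some $\Lambda\ge2$,
$$|\rho(Z)-\rho(Z')|\le\Lambda\,\mathbb E|Z-Z'|\quad\text{for all }[0,\Gamma]\text{-valued }Z,Z'.\tag{2}$$
This holds if the functions $\Psi(\cdot,\phi)$ are uniformly Lipschitz on $[0,\Gamma]$. For $\operatorname{CVaR}_\alpha$, take $\Lambda=\max\{2,1/(1-\alpha)\}$. No assumption on the noise is needed.

**Algorithm 1: Graded posterior set**

1. Set $\kappa=1/(2\Gamma\log\Lambda)$ and $k=\lceil12K\Lambda\Gamma^4\log\Lambda/\epsilon\rceil$.
2. To round a belief $\mu$, put $u=\mu/\max_j\mu_j$. Decrease each $u_j$ so that $u_j^\kappa$ is rounded down to a multiple of $1/k$, and normalize. Call the result $[\mu]$.
3. On the set $\hat{\mathcal M}$ of rounded beliefs, solve
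$$\hat V(s,\nu)=\min_a\rho_\nu\mathbb E_\theta\big[C(s,a,\xi)+\gamma\hat V(g(s,a,\xi),[\nu^\xi])\big].$$
4. Let node $n_{s,\nu}$ play a minimizing action $a$ and move to $n_{g(s,a,\xi),[\nu^\xi]}$.

Step 3 is the fixed-point form of the program of Lin and Zhou, with rounding in place of interpolation.

**Theorem 3.2.** Under (2), we have $|\hat{\mathcal M}|\le K(k+1)^{K-1}$. For every state $s$ and every belief $\mu$,
$$\hat V(s,[\mu])-\epsilon/2\le V^*(s,\mu)\le J(n_{s,[\mu]},\mu)\le\hat V(s,[\mu])+\epsilon/2.$$

### 3.3 Adaptive Posterior Selection

We now drop both (2) and the finiteness of $\Theta$. The norm $|\cdot|$ is Euclidean.

**Assumption 3.3.** One of the following holds.

- **(E)** $f(\xi;\theta)=f_0(\xi)e^{\langle\theta,T(\xi)\rangle-A(\theta)}$, where $\Theta\subset\mathbb R^d$ has diameter at most one and $\sup_\theta\mathbb E_\theta|T|^3\le B^3$ for some $B\ge1$.
- **(F)** The noise takes $m$ values. In this case $T(\xi)$ denotes the corresponding unit vector of $\mathbb R^m$.

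Any bounded $\Theta$ can be rescaled to have diameter at most one. A family of $K$ equivalent densities $f_0,\dots,f_{K-1}$ satisfies (E) with $d=K-1$ if its log-likelihood ratios have finite third moments. Indeed, take $A=0$ and
$$\theta_0=0,\qquad\theta_j=e_j/\sqrt2,\qquad T_j=\sqrt2\log(f_j/f_0).\tag{3}$$

The posterior after $t$ observations depends only on $t$ and $x=\sum_{i\le t}T(\xi_i)$. Denote it by $\mu_{t,x}$. Under (E), we define it for all $x\in\mathcal X_t=\mathbb R^d$ by
$$\mu_{t,x}(d\theta)\propto e^{\langle\theta,x\rangle-tA(\theta)}\mu_0(d\theta).$$
The normalizer is finite, because nonnegativity of relative entropy gives $|A(\theta)-A(\theta')|\le B$. Under (F), let $\mathcal X_t$ be the set of count vectors with positive prior predictive probability at time $t$.

The next lemma replaces concavity. Put $L=\Gamma^2$.

**Lemma 3.4 (Regularity).** Assume (E), and let $n$ be a node of a deterministic controller.

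1. The functions $V^*(s,\mu_{t,x})$ and $J(n,\mu_{t,x})$ are $L$-Lipschitz in $x$.
2. If $\rho$ is $p$-smooth, then for every $t,x$ there is a vector $q$ with $|q|\le L$ such that
$$J(n,\mu_{t,y})\le J(n,\mu_{t,x})+\langle q,y-x\rangle+M_1|y-x|^p\quad\text{for all }y.$$
Here $M_1=\Gamma^3$ if $p=1$, and $M_1=(3+8M)\Gamma^{2p+1}/(2^p-2)$ otherwise.

The algorithm uses the parameters
$$\beta=e^{-1/(3\Gamma)},\qquad\tau=\frac{\epsilon}{5\Gamma},\qquad\eta=\frac{\epsilon}{1280\Gamma^4},\qquad H=\lceil3\Gamma\log(1/\eta)\rceil.$$
Under (E), put $R=9B\Gamma$ and $w_t(x)=\beta^{-t}(1+|x|/R)^3$. Under (F), put $w_t(x)=\beta^{-t}$. The *active region* is $X_t=\{x\in\mathcal X_t:\eta w_t(x)<1\}$. It is nonempty exactly when $t<H$.

Under (E), let $[x]$ round each coordinate of $x$ toward zero to a multiple of $\eta/\sqrt d$. Under (F), let $[x]=x$. The *test set* $G_t=\{[x]:x\in X_t\}$ is a finite subset of $X_t$.

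Nodes are arranged in levels. For a node $n$ of level $t$, define a table on $G_t$ by
$$\hat J(n,x)=\rho_{\mu_{t,x}}\mathbb E_\theta\big[C(s_n,a_n,\xi)+\gamma\hat J(\sigma(n,\xi),x+T(\xi))\big].\tag{4}$$
Extend it by $\hat J(n,x)=\hat J(n,[x])$ on $X_t$, and by zero outside $X_t$. Ties below are broken in a fixed order.

**Algorithm 2: Adaptive posterior selection**

Level $H$ has one node for each state $s$, forming the set $\mathcal N_H(s)$. These nodes play a fixed action and have successors in level $H$.

For $t=H-1,\dots,0$ and each $s$, start with $\mathcal N_t(s)=\emptyset$. For each $x\in G_t$:

1. For each action $a$, form a candidate node whose successor on $\xi$ minimizes $\hat J(\cdot,x+T(\xi))$ over $\mathcal N_{t+1}(g(s,a,\xi))$.
2. Let $n_x$ be the candidate with the smallest value (4) at $x$.
3. Add $n_x$ to $\mathcal N_t(s)$ if $\hat J(n,x)>\hat J(n_x,x)+\tau w_t(x)$ for every $n$ already in that set.

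Return the controller and $\hat U_t(s,x)=\min_{n\in\mathcal N_t(s)}\hat J(n,x)$.

**Theorem 3.5.** Under Assumption 3.3, let $t\le H$ and $x\in\mathcal X_t$, and let $n$ attain $\hat U_t(s,x)$. Then
$$\hat U_t(s,x)-0.9\epsilon w_t(x)\le V^*(s,\mu_{t,x})\le J(n,\mu_{t,x})\le\hat U_t(s,x)+0.1\epsilon w_t(x).$$
In particular, the loss at the prior is at most $\epsilon$ from every initial state. The width is bounded as follows.

1. Under (E), if $\rho$ is $p$-smooth, it is at most $\Gamma\,(cB\Gamma^5)^d\,\epsilon^{-d/p}$, where $c$ depends only on $p$ and $M$.
2. Under (F), it is at most $1+\binom{H+m-1}{m}$.

These bounds also count the posterior-adding iterations per state. They do not depend on $|\mathcal S|$, $|\mathcal A|$, $|\Theta|$, or the prior.

The algorithm evaluates (4) at most $|\mathcal S|\sum_t|G_t|(|\mathcal A|+|G_t|)$ times. Under (E), $|G_t|\le(1+2\sqrt dR\eta^{-4/3})^d$. For fixed $d$ or $m$, the number of evaluations is therefore polynomial in $|\mathcal S|,|\mathcal A|,B,\Gamma$, and $1/\epsilon$. We treat each evaluation as exact. Its expectations are finite sums when $\Theta$ and $\Xi$ are finite.

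### 3.4 Optimality of the Rates

**Theorem 3.6.** Fix $\gamma\in(0,1)$, and suppose that $\rho$ is not the essential supremum.

1. For every $d\ge1$ there is $c>0$ such that the following holds for all $N\ge1$. There is a BR-MDP with $d+1$ parameter values, $d+3$ states, and $O(N)$ actions and noise values, satisfying (E) with $B=2\sqrt d$, on which every controller of width at most $N$ has initial loss at least
$$c\big(N^{-2/d}+\Pi(cN^{-1/d})\big).$$
2. For every $m\ge2$ there are a constant $c'$ and a single BR-MDP with two parameter values, two actions, and $m$ noise values on which, for all $N\ge1$, every controller of width at most $N$ has initial loss at least $\exp(-c'N^{1/m})$.

Combining Theorems 3.2, 3.5, and 3.6 gives the main result.

**Corollary 3.7.** Fix $\gamma$ and $\rho$ as in Theorem 3.6. As $\epsilon\to0$, the smallest width that guarantees initial loss at most $\epsilon$ on every instance of a class is:

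- $\Theta(\epsilon^{-d/p})$ for the class (E) with fixed $d$ and $B\ge2\sqrt d$, if $\rho$ has order $p$;
- $\Theta(\log^m(1/\epsilon))$ for the class (F) with fixed $m\ge2$;
- $\Theta(\epsilon^{-(K-1)})$ for all instances with a fixed number $K\ge2$ of parameter values, if $\rho$ has order one and satisfies (2).

## 4 Examples

**Effect of the risk measure.** For $0<\alpha<1$, $\operatorname{CVaR}_\alpha$ has order one. The upper bound of Theorem 3.5 is then independent of $\alpha$. Entropic risk corresponds to $\ell(u)=(e^{\lambda u}-1)/\lambda$ and has order two. Up to constants, CVaR thus requires the square of the width required by entropic risk.

**Every order occurs.** For $1<p<2$, take $\ell'(u)=(1+\operatorname{sgn}(u)|u|^{p-1})^+$ in Lemma 2.2. For a fair gamble of size $h\le1$, the value $\phi=0$ is optimal. Hence $\Pi(h)=h^p/p$, and the order is $p$.

**Refining the parameter grid does not change the bound.** The inventory model of Lin and Zhou has five Poisson demands with 31 possible rates each, so $K=31^5$. This noise model satisfies (E) with $d=5$. The same is true for any prior on the continuous set of rates $[5,35]^5$.

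## 5 Conclusion

We have given certified controllers for infinite-horizon BR-MDPs and determined their optimal size as a function of the accuracy. The polynomial lower bounds are worst-case statements in which the action and noise sets grow with $N$, so a fixed instance may admit a faster rate. The optimal dependence on $\Gamma$ remains open. So does the exact rate under (E) for risk measures that have no order in the sense of Definition 2.1. For these, our bounds place the width between $\epsilon^{-d/2}$ and $\epsilon^{-d}$, up to constants.

## Appendix: Technical Proofs

A *backup* of a family of $[0,\Gamma]$-valued functions $U_\xi$ is a function
$$U(\mu)=\rho_\mu(Z_\mu),\qquad Z_\mu(\theta)=\mathbb E_\theta\big[C(s,a,\xi)+\gamma U_\xi(\mu^\xi)\big].\tag{5}$$
Suppose that a property holds for the zero function and is preserved by backups and pointwise limits. By value iteration, it then holds for $J(n,\cdot)$ for every deterministic controller. If finite minima also preserve it, it holds for $V^*(s,\cdot)$.

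### Proof of Lemma 2.2

(1) Homogeneity gives $\Pi(h)=h\Pi(1)$, so it suffices to show $\Pi(1)>0$. Suppose that $\Pi(1)=0$. The concave function $u\mapsto\rho(\operatorname{Bernoulli}(u))$ then equals $u$ at $0$, $1/2$, and $1$, and hence everywhere.

Subadditivity and homogeneity give $\rho(Z)\le\mathbb EZ$ for nonnegative simple $Z$. Translation and (R1) extend this to all bounded $Z$. By (R2), $\rho$ is the expectation, a contradiction.

(2) For $X\in[0,\Gamma]$, the derivative $1-\mathbb E\ell'(X-\phi)$ is nonpositive at $\phi=0$ and nonnegative at $\phi=\Gamma$. Thus some $\phi\in[0,\Gamma]$ is optimal for $X$. With $M$ the Hölder constant,
$$\ell(X+D-\phi)\le\ell(X-\phi)+\ell'(X-\phi)D+M|D|^p.$$
Take expectations and use $\mathbb E[D\mid X]=0$. ∎

### Proof of Proposition 3.1

Let $\theta,\xi\in\{0,1\}$ with $\mathbb P_\theta(\xi=\theta)=3/4$. Write $\nu$ for the probability of $\theta=1$, with prior value $1/2$. There is one action, and the initial state is $s_1$.

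From $s_i$, $i=1,2$, the process moves to $s_{i+1}$ if $\xi=0$. Every other transition leads to a state $z_\xi$, so transitions identify the noise. The only nonzero cost is $C(s_3,\xi)=\xi$.

Observing $0$ changes $\nu$ to $\nu/(3-2\nu)$. Let $\nu\le1/2$. At $s_1$ and $s_2$, the parameter $\theta=0$ has the larger expected cost and has mass at least $1/2$. Therefore
$$V^*(s_3,\nu)=\tfrac14+\nu,\qquad V^*(s_2,\nu)=\tfrac{3\gamma}4\Big(\tfrac14+\frac{\nu}{3-2\nu}\Big),\qquad V^*(s_1,\tfrac12)=\Big(\tfrac{3\gamma}4\Big)^2\tfrac7{20}.$$
The second function is strictly convex.

The initial posterior set of Lin and Zhou is $\{0,1/2,1\}$. Their weights represent $1/4$ as the midpoint of $0$ and $1/2$. The computed values at $(s_2,0)$ and $(s_2,1/2)$ are exact, because $V^*(s_3,\cdot)$ is affine on $[0,1/2]$. The computed value at $(s_1,1/2)$ is thus $(3\gamma/4)^2\cdot\frac38$, which exceeds $V^*$ by $9\gamma^2/640$.

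With one action, their policy evaluation equation coincides with their interpolated Bellman equation. The reported gap is zero, so the algorithm stops. ∎

### Proof of Theorem 3.2

Note that $0<\kappa<1$ and $\gamma\Lambda^\kappa\le e^{-1/(2\Gamma)}\le1-1/(3\Gamma)$. Put $L_0=3\Lambda\Gamma^2$.

**Step 1: changing one coordinate.** Let $\nu$ be obtained by multiplying $\mu_j$ by $r\in[0,1]$ and normalizing, where $(1-r)\mu_j<1$. We claim that $U=V^*(s,\cdot)$ and $U=J(n,\cdot)$ satisfy
$$|U(\mu)-U(\nu)|\le L_0(1-r)\mu_j^\kappa.\tag{6}$$
Minima and limits preserve (6), so it suffices to check a backup (5). We may assume $\mu_j>0$.

Bayes' rule commutes with the operation taking $\mu$ to $\nu$. Among observations possible under $\mu$, the only exception has $r=0$ and $\mu_j^\xi=1$. There, the required bound on $|U_\xi(\mu^\xi)-U_\xi(\nu^\xi)|$ follows from $L_0\ge\Gamma$. Jensen's inequality now gives, $\mu$-almost surely,
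$$|Z_\mu-Z_\nu|\le\gamma L_0(1-r)Y^\kappa,\qquad Y(\theta)=\mathbb E_\theta\mu_j^\xi,\qquad\mathbb E_\mu Y=\mu_j.$$

For $[0,\Gamma]$-valued $Z,Z'$ and $c\ge0$, apply (2) to $Z$ and $\max\{Z,Z'-c\}$. This gives
$$\rho(Z')\le\rho(Z)+c+\Lambda\mathbb E(Z'-Z-c)^+.$$
With $y_0=\Lambda\mu_j$, we have $Y^\kappa\le(1-\kappa)y_0^\kappa+\kappa y_0^{\kappa-1}Y$. Taking $c=\gamma L_0(1-r)(1-\kappa)y_0^\kappa$ yields
$$|\rho_\mu(Z_\mu)-\rho_\mu(Z_\nu)|\le\gamma L_0(1-r)(\Lambda\mu_j)^\kappa.$$

The total variation distance between $\mu$ and $\nu$ is at most $(1-r)\mu_j$. Coupling them and using (2) gives
$$|\rho_\mu(Z_\nu)-\rho_\nu(Z_\nu)|\le\Lambda\Gamma(1-r)\mu_j.$$
Since $\gamma\Lambda^\kappa L_0+\Lambda\Gamma\le L_0$, these two bounds prove (6).

**Step 2: rounding.** Decrease the coordinates of $u$ one at a time. One coordinate remains equal to one, so the normalized mass of coordinate $j$ is at most $u_j$. Also $1-r\le(1-r^\kappa)/\kappa$. By (6), each step changes $U$ by at most $L_0/(\kappa k)$. Hence
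$$|U(\mu)-U([\mu])|\le\epsilon_0:=\frac{KL_0}{\kappa k}\le\frac{\epsilon}{2\Gamma}.$$
There are at most $K(k+1)^{K-1}$ rounded vectors.

**Step 3: contraction.** Let $E$ be the maximum of $|J(n_{s,\nu},\nu)-\hat V(s,\nu)|$ over the nodes. Step 2 and (R1) give $E\le\gamma(E+\epsilon_0)$. Thus, for every $\mu$,
$$|J(n_{s,[\mu]},\mu)-\hat V(s,[\mu])|\le E+\epsilon_0\le\Gamma\epsilon_0\le\epsilon/2.$$
The same argument bounds $|V^*(s,\mu)-\hat V(s,[\mu])|$. Finally, $V^*\le J$ by (1). ∎

### Proof of Lemma 3.4

If $\nu\le e^h\mu$, then $\mu$ is a mixture that gives weight $e^{-h}$ to $\nu$. For $Z\in[0,\Gamma]$, (R2) gives $\rho_\mu(Z)\ge e^{-h}\rho_\nu(Z)$. Hence
$$\rho_\nu(Z)\le\rho_\mu(Z)+\Gamma h.\tag{7}$$

(1) The diameter bound gives $\mu_{t,y}\le e^{|x-y|}\mu_{t,x}$. Moreover, $\mu_{t,x}^\xi=\mu_{t+1,x+T(\xi)}$. By (7) and (R1), a backup of functions that are $L$-Lipschitz at every time has Lipschitz constant at most $\Gamma+\gamma L=L$. Minima and limits preserve this bound.

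(2) For $p=1$, take $q=0$. Let $p>1$ and $M_0=(3+8M)\Gamma^{2p+1}$. Write $U(x)=U(\mu_{t,x})$. We show that backups of $L$-Lipschitz functions preserve
$$U(x+v)+U(x-v)-2U(x)\le M_0|v|^p.\tag{8}$$
Boundedness settles the case $h=|v|>1$, so assume $h\le1$.

Write $\mu=\mu_{t,x}$ and $\mu_\pm=\mu_{t,x\pm v}$, and let $Z_0,Z_\pm$ be the corresponding functions in (5). By the induction hypothesis,
$$|Z_+-Z_-|\le2Lh,\qquad Z_++Z_--2Z_0\le\gamma M_0h^p.$$

Draw a fair sign $S$, then draw $\theta\sim\mu_S$. Put $Y=Z_S(\theta)$ and $X=\mathbb E[Y\mid\theta]$. Then $\mathbb E[Y-X\mid X]=0$ and $|Y-X|\le2Lh$. By (R2) and smoothness,
$$\tfrac12\big(U(x+v)+U(x-v)\big)\le\rho(Y)\le\rho_{\bar\mu}(X)+M(2Lh)^p,$$
where $\bar\mu=(\mu_++\mu_-)/2$.

Let $u=\langle\theta,v\rangle-\mathbb E_\mu\langle\theta,v\rangle$, so that $|u|\le h$. Jensen's inequality gives $d\mu_\pm/d\mu\le e^{\pm u}$. Therefore $\bar\mu\le\cosh(h)\mu\le e^{h^2/2}\mu$, and (7) gives
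$$\rho_{\bar\mu}(X)\le\rho_\mu(X)+\Gamma h^2/2.$$

Next, $|\log(d\mu_+/d\mu_-)|\le2h$, so $|\mathbb E[S\mid\theta]|\le\tanh h\le h$. It follows that
$$X=\frac{Z_++Z_-}2+\mathbb E[S\mid\theta]\frac{Z_+-Z_-}2\le Z_0+\frac{\gamma M_0h^p}2+Lh^2.$$
The left side of (8) is thus at most
$$\big(\gamma M_0+2L+\Gamma+2M(2L)^p\big)h^p\le M_0h^p.$$
This proves (8) for $U=J(n,\cdot)$.

Suppose that $U$ is differentiable at $x$, and put $D(r)=(U(x+rv)-U(x))/r$. By (8),
$$D(r)-D(r/2)\le M_02^{-p}r^{p-1}|v|^p.$$
Summing over $r=1,1/2,1/4,\dots$ proves the claim with $q=\nabla U(x)$. By Rademacher's theorem, any other $x$ is a limit of differentiability points. Take a convergent subsequence of their gradients. ∎

### Proof of Theorem 3.5

We have $\gamma\le\beta^3$ and $1-\beta\ge1/(4\Gamma)$. The weights satisfy
$$\gamma\,\mathbb E_\theta w_{t+1}(x+T(\xi))\le\beta w_t(x).\tag{9}$$
This is immediate under (F). Under (E), the triangle inequality in $L^3$ bounds the left side by $\beta^2(1+B/R)^3w_t(x)$, and $(1+B/R)^3\le\beta^{-1}$.

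**Step 1: certificates.** Put $\zeta=4\Gamma L\eta=\tau/64$ and $\zeta'=4\Gamma\tau+\zeta$. We prove by backward induction that, for $x\in\mathcal X_t$ and every node $n$ of level $t$,
$$|\hat J(n,x)-J(n,\mu_{t,x})|\le\zeta w_t(x),\qquad\hat U_t(s,x)\le V^*(s,\mu_{t,x})+\zeta'w_t(x).\tag{10}$$

Outside $X_t$, the tables vanish and $\zeta w_t\ge\Gamma$. Both inequalities then hold, which also settles $t=H$.

Let $x\in G_t$. Under (F), successors outside $\mathcal X_{t+1}$ have probability zero for $\mu_{t,x}$-almost every $\theta$ and can be ignored. By (R1) and (9), the first error in (10) is at most $\beta\zeta w_t(x)$. The selection rule gives
$$\begin{aligned}\hat U_t(s,x)&\le\min_a\rho_{\mu_{t,x}}\mathbb E_\theta\big[C+\gamma\hat U_{t+1}(g,x+T)\big]+\tau w_t(x)\\&\le V^*(s,\mu_{t,x})+(\beta\zeta'+\tau)w_t(x).\end{aligned}$$

For other $x\in X_t$, rounding adds at most $L\eta$ by Lemma 3.4, and $w_t([x])\le w_t(x)$. Since $w_t\ge1$, the inequalities $L\eta\le(1-\beta)\zeta$ and $\tau+L\eta\le(1-\beta)\zeta'$ close the induction. The stated certificates follow from $\zeta\le0.1\epsilon$, $\zeta'\le0.9\epsilon$, and (1).

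**Step 2: width under (F).** Each test point adds at most one node per state, and
$$\sum_{t<H}|G_t|\le\sum_{t<H}\binom{t+m-1}{m-1}=\binom{H+m-1}{m}.$$

**Step 3: width under (E).** Fix $t$, $s$, and $j\ge0$. Consider the test points in the shell $2^j\le1+|x|/R<2^{j+1}$ at which a node is added. Put
$$\delta=\tau\beta^{-t}8^j,\qquad h=\Big(\frac{\delta}{8M_1}\Big)^{1/p},\qquad\lambda=\frac{h^{2-p}}{4M_1}.$$
Note that $M_1\ge L$. If $h>1$, then $\delta>\Gamma$. As all tables lie in $[0,\Gamma]$, only the first node of $\mathcal N_t(s)$ can come from such a shell. Assume now that $h\le1$.

Let $x$ be selected before $y$ in this shell. The selection rule and the minimality of $n_x$ at $x$ give
$$\hat J(n_x,y)>\hat J(n_y,y)+\delta,\qquad\hat J(n_y,x)\ge\hat J(n_x,x).$$
By (10), each of these four table entries is within $\delta/8$ of its true value. Let $q_x$ be the vector of Lemma 3.4 for $n_x$ at $x$, and define $q_y$ likewise. Add the two inequalities and apply that lemma. With $r=|x-y|$, we get
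$$\delta/2<-\langle q_x-q_y,x-y\rangle+2M_1r^p.$$

The points $z_x=x-\lambda q_x$ therefore satisfy
$$|z_x-z_y|^2>r^2+\lambda\delta-4\lambda M_1r^p=r^2+2h^2-h^{2-p}r^p\ge h^2.$$
They lie in a ball of radius $2^{j+1}R+1/4$. Comparing volumes shows that there are at most $(5\cdot2^jR/h)^d$ of them.

Since $p\le2$, we have $h\ge(\tau/(8M_1))^{1/p}\beta^{-t/2}8^{j/2}$. Moreover, $\sum_j2^{-jd/2}\le4$ and $\sum_t\beta^{td/2}\le8\Gamma$. Summing over shells and levels bounds the width by
$$1+H+32\Gamma(45B\Gamma)^d(40\Gamma M_1/\epsilon)^{d/p}.$$
Finally, $(\Gamma^{2p+2})^{1/p}\le\Gamma^4$ and $1+H=O(\Gamma^3\epsilon^{-1/2})$. ∎

### Proof of Theorem 3.6

For $b>0$, put $F_b(u)=\rho(b\operatorname{Bernoulli}(u))$. This function is concave and nondecreasing, with $F_b(1)=b$.

We claim that $F_b(u_0)<b$ for some $u_0\in(0,1)$. Otherwise $F_c(u)=c$ for all $c,u>0$: use convexity for $c\ge b$ and (R1) for $c\le b$. For $Z\ge0$ and $0<c<\operatorname{ess\,sup}Z$, we would get $\rho(Z)\ge\rho(c\mathbf1\{Z\ge c\})=c$. Then $\rho$ would be the essential supremum.

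By concavity, with $c_0=b-F_b(u_0)>0$,
$$F_b(v)-F_b(u)\ge c_0(v-u)\qquad(0\le u\le v\le u_0).\tag{11}$$

**Part 1.** We construct many posteriors, each with its own action that removes all dependence of the cost on $\theta$. Every other action incurs a risk premium.

*Noise.* Let $\Theta=\{0,\dots,d\}$ and
$$b=\frac1{2(d+2)},\qquad\delta=\frac{u_0}{4d},\qquad k=\lceil(2N)^{1/d}\rceil,\qquad h=\frac\delta k.$$
Divide $[\delta,2\delta]^d$ into $k^d$ equal cubes. Let $\mathcal Y$ consist of the beliefs $y$ for which $(y_1,\dots,y_d)$ is the center of a cube. Each has $y_0\ge1/2$. The prior $\mu_0$ is the average of $\mathcal Y$.

The noise space is the disjoint union of $\{0,\dots,d\}$ and $\mathcal Y$, with
$$f(j;\theta)=b(1+\mathbf1\{\theta=j\}),\qquad f(y;\theta)=\frac{y_\theta}{2|\mathcal Y|\mu_0(\theta)}.$$
Each part has total mass $1/2$. Observing $y$ at the prior produces the posterior $y$.

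Since $y_\theta/\mu_0(\theta)\in[1/2,2]$, all likelihood ratios are at most four. Thus (3) gives (E), with $|T|\le\sqrt{2d}\log4\le2\sqrt d$.

*Dynamics and costs.* The states are $s_1,s_2,v_1,\dots,v_d,z$, and the initial state is $s_1$. From $s_1$, a symbol in $\mathcal Y$ leads to $s_2$. From $s_2$, a symbol $j\in\{1,\dots,d\}$ leads to $v_j$. All other transitions lead to $z$.

The cost is zero at $s_1$ and $z$, and is $\mathbf1\{\xi=j\}$ at $v_j$. Hence $V^*(v_j,\nu)=b+F_b(\nu_j)$. The action set is $\mathcal Y$, and actions matter only at $s_2$. Define
$$\psi(u)=\gamma\Big(b+F_b\Big(\frac{2u}{1+u}\Big)\Big),\qquad P(a)=b\sum_{j=1}^d\Big((1+a_j)\psi(a_j)-\int_0^{a_j}\psi(u)\,du\Big),$$
$$C(s_2,a,\xi)=\tfrac13+P(a)-\sum_{j=1}^d\mathbf1\{\xi=j\}\psi(a_j).$$
We have $0\le\psi\le1/3$ and $0\le P\le1/4$, so $C\in[0,1]$. By (11), $\psi$ has slope at least $c_1=\gamma c_0/2$ on $[\delta,2\delta]$.

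*The cost of a wrong action.* At belief $y$, observing $j$ changes its $j$th coordinate to $2y_j/(1+y_j)$. Therefore $Q^*(s_2,y,a)=\rho_y(Z_a)$, where
$$Z_a(\theta)=\tfrac13+P(a)+b\sum_{j=1}^d(1+\mathbf1\{\theta=j\})\big(\psi(y_j)-\psi(a_j)\big).$$
For $a=y$, this is the constant $1/3+P(y)$. For $a\ne y$, some $j\ge1$ has $|y_j-a_j|\ge h$. Substituting the definition of $P$ gives
$$\mathbb E_yZ_a-\tfrac13-P(y)=b\sum_{i=1}^d\int_{a_i}^{y_i}\big(\psi(u)-\psi(a_i)\big)\,du\ge\frac{bc_1h^2}2.$$

Also $|Z_a(j)-Z_a(0)|\ge bc_1h$. The belief $y$ is a mixture giving weight $2\delta$ to the uniform distribution on $\{0,j\}$. By (R2),
$$\rho_y(Z_a)\ge\mathbb E_yZ_a+2\delta\,\Pi(bc_1h/2).$$
Consequently,
$$Q^*(s_2,y,a)-V^*(s_2,y)\ge\Delta_0:=\frac{bc_1h^2}2+2\delta\,\Pi(bc_1h/2).$$

*Counting.* A controller of width at most $N$ uses at most $N$ actions at $s_2$. At least half of $\mathcal Y$ is therefore unused. Under every $\theta$, the first observation lies in this unused set with probability at least $1/8$. Applying (1) at $s_2$ and then at $s_1$ bounds the initial loss below by $\gamma\Delta_0/8$. Since $h\ge\delta N^{-1/d}/4$, Part 1 follows.

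**Part 2.** Let $\Theta=\{0,1\}$ and $\Xi=\{1,\dots,m\}$. Put $\lambda_i=2^{i/m}$ for $i<m$, and $\lambda_m=-1$. These numbers have both signs, so there is a positive probability vector $f(\cdot;0)$ with $\sum_if(i;0)e^{\lambda_i}=1$. Set $f(i;1)=f(i;0)e^{\lambda_i}$. Observing $i$ adds $\lambda_i$ to the log-odds of $\theta=1$.

*Approximation by short words.* We claim that there are constants $R_m,R_m'$ with the following property. For every integer $r\ge1$ and every $z\in[-r,r]$, some integer vector $k$ satisfies
$$1\le k_i\le R_m'r\quad(1\le i\le m),\qquad|\langle\lambda,k\rangle-z|\le R_mr^{1-m}.\tag{12}$$

This follows from a classical transference argument. For nonzero $k\in\mathbb Z^m$, the number $\langle\lambda,k\rangle$ is a nonzero algebraic integer in the degree-$m$ field $\mathbb Q(2^{1/m})$. Its conjugates have modulus at most $2m\|k\|_\infty$, and its norm is a nonzero integer. Hence
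$$|\langle\lambda,k\rangle|\ge(2m\|k\|_\infty)^{1-m}.$$

The vectors $(k_1/r,\dots,k_{m-1}/r,r^{m-1}\langle\lambda,k\rangle)$ form a lattice of determinant one. A lattice vector of maximum norm at most one has $\|k\|_\infty\le2mr$. Thus every nonzero lattice vector has maximum norm at least $(4m^2)^{1-m}$.

Minkowski's second theorem states that the product of the successive minima in the maximum norm is at most the determinant (Cassels 1959). So the lattice has $m$ independent vectors whose lengths are bounded in terms of $m$ alone. Every point of $\mathbb R^m$ is then within some distance $R_m\ge1$ of the lattice.

Apply this to $(2R_m+2,\dots,2R_m+2,r^{m-1}z)$. We obtain the approximation in (12), with $(R_m+2)r\le k_i\le(3R_m+2)r$ for $i<m$. The last coordinate $k_m=\sum_{i<m}\lambda_ik_i-\langle\lambda,k\rangle$ is positive and $O(r)$. This proves the claim.

*The instance.* A *descent* is an observation smaller than its predecessor. The physical state records the last observation and whether a descent has occurred. At the second descent, the process enters a decision state, and it terminates one step later. All costs outside the decision state are zero.

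Put $b=f(1;1)-f(1;0)>0$, and take $u_0$ from (11). One action at the decision state costs $\mathbf1\{\xi=1\}$. The other costs the constant $f(1;0)+F_b(u_0/2)$. At belief $\nu$, their values differ by $F_b(\nu)-F_b(u_0/2)$.

Let $x^*$ be the log-odds of $u_0/2$. The optimal action differs on the two sides of $x^*$. By (11) and monotonicity, a wrong action at log-odds distance at least $h$ loses at least $c_2\min\{1,h\}$, for a constant $c_2>0$. Choose the prior log-odds to be $x^*-\lambda_1$.

*Two histories that share a node.* Put $r=\lceil(6R_mN)^{1/m}\rceil$ and $h=R_mr^{1-m}$. The targets $z_i=6hi$, for $0\le i\le N$, lie in $[0,r]$. Choose $k^{(i)}$ for $z_i$ by (12).

Write $W(k)$ for the word $1^{k_1}\cdots m^{k_m}$. All $N+1$ words $W(k^{(i)})$ end in the same physical state. After each word, some node has conditional probability at least $1/N$. Two indices $i<j$ share such a node.

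Choose $k'$ for the target $-(z_i+z_j)/2$. Continue both words with $W(k')$ and then the symbol $1$. Both histories reach the decision state at their last symbol. Their log-odds are at most $x^*-h$ and at least $x^*+h$, respectively.

From the shared node, the continuation produces the same distribution of final actions. On one of the two histories, the controller therefore acts wrongly with conditional probability at least $1/(2N)$. Let $f_{\min}=\min_{i,\theta}f(i;\theta)$. Iterating (1) along that history bounds the initial loss below by
$$\frac{c_2\min\{1,h\}}{2N}\,(\gamma f_{\min})^{2mR_m'r+1}\ge\exp(-c'N^{1/m}),$$
for a constant $c'$ independent of $N$. ∎
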